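# Smoothed Online Learning with General Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In smoothed online learning, the learner pays a hitting cost for each decision and a switching cost for each change of decision. For general convex hitting costs, existing competitive algorithms need the switching cost to behave like a norm. We determine exactly which switching costs admit a competitive algorithm, among all those that are symmetric, translation invariant and nondecreasing along rays. Two conditions are necessary and sufficient: an approximate triangle inequality, and a summability condition over scales. When they hold, a randomized algorithm attains a competitive ratio that is polynomial in the dimension $d$ and independent of the horizon. For the concave cost $\|x_t-x_{t-1}\|^p$ with $0<p<1$, in any norm, the ratio is $O(d^3\log^2(2d)/p^3)$.

Randomization gives no advantage for norms, but here it is essential. For the $p$-th power of the Euclidean distance, every deterministic algorithm has ratio at least $2^{(1-p)(d-1)}$, while a deterministic ratio of $(2d/p)^{O(d)}$ is attainable.

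## 1 Introduction

Smoothed online learning (SOL) models sequential decisions that are costly to revise, such as the number of active servers in a data center (Lin et al., 2013). The learner starts at $x_0\in\mathbb R^d$. In round $t$ it observes a hitting cost $f_t$, chooses $x_t$, and pays $f_t(x_t)+m(x_t-x_{t-1})$, where $m$ is the switching cost. An algorithm is $\Gamma$-competitive if

$$
\mathbb E\sum_{t=1}^T\big(f_t(x_t)+m(x_t-x_{t-1})\big)\le \Gamma\sum_{t=1}^T\big(f_t(u_t)+m(u_t-u_{t-1})\big)
$$

for every horizon $T$, every sequence $f_1,\dots,f_T$ fixed in advance, and every comparator sequence with $u_0=x_0$.

The model allows an arbitrary distance as the switching cost (Zhang et al., 2021), but the theory covers much less. One line of work requires the hitting costs to grow away from their minimizers. Another allows all convex hitting costs and requires $m$ to be a norm, in which case the optimal ratio is $\Theta(d)$ (Argue et al., 2020b; Sellke, 2020; Christianson, 2026). This leaves a basic question: **for which switching costs can convex functions be chased?**

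The question is open even for $m(x)=\sqrt{\|x\|}$, which describes economies of scale: one large change is cheaper than many small ones. Here the offline problem is not convex, so the Steiner point method for norms does not apply. Gradual movement is also expensive, since splitting a move into $N$ equal steps multiplies its cost by $\sqrt N$.

We answer the question in terms of two numbers. The first, $A$, measures the failure of the triangle inequality. The second, $I$, compares the cost of a geometrically shrinking sequence of moves with the cost of its first move. Our contributions are as follows.

- Every algorithm has competitive ratio at least $\max(A,I/6)$.
- A randomized algorithm attains $O(AI^3d^4\log^2(2d))$. Hence a competitive algorithm exists if and only if $A$ and $I$ are finite. The cost may scale differently in different directions, as in $m(x)=\sum_i|x_i|^{p_i}$.
- A deterministic algorithm attains $A(2Id)^{O(d)}$.
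- For $m(x)=\|x\|_2^p$ with $0<p<1$, every deterministic algorithm has ratio at least $2^{(1-p)(d-1)}$. Thus the polynomial deterministic ratio for norms is lost for every fixed $p<1$.

The upper bounds use an induction on the dimension of the comparator. After a reduction to convex constraints, we let the comparator be a moving $k$-dimensional parallelepiped of feasible points, called a *sheet*. When $k=d$, the learner can stand still. For smaller $k$, either all cheap sheets pass near one point and the learner zooms in there, or two of them span a $(k+1)$-dimensional sheet. If the second sheet gets a very small weight, the new sheet costs barely more than the first. Hedge then locates the new sheet with a similarly small loss. Each dimension therefore costs a factor of $1+O(1/d)$ and a polynomial additive term.

## 2 Related Work

We discuss SOL first, and then the closely related chasing problems.

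### 2.1 Smoothed Online Learning

Dimension-free ratios are known for polyhedral hitting costs (Chen et al., 2018) and well-conditioned hitting costs (Argue et al., 2020a) under the Euclidean distance. They are also known for strongly convex hitting costs under the squared distance (Goel et al., 2019). Zhang et al. (2021) show that simple greedy rules are competitive under polyhedral or quadratic growth, and Zhang et al. (2026) and He et al. (2026) study optimal ratios in these settings.

Lin et al. (2020) allow more general switching costs, provided that the hitting cost grows at least in proportion to the switching cost. Mhaisen and Iosifidis (2026) bound dynamic regret under a fixed cost per switch. None of these results gives a competitive ratio for all convex hitting costs.

### 2.2 Convex Body Chasing and Metrical Task Systems

In convex body chasing, each request is a convex set that the learner must enter. Friedman and Linial (1993) introduced the problem and asked about it both in Euclidean space and in more general metric spaces. Bubeck et al. (2019b) obtained a $2^{O(d)}$ ratio, and Argue et al. (2020b) and Sellke (2020) reduced it to $O(d)$. Christianson (2026) proved a matching lower bound in every norm. For norms, randomization does not help, because the learner can play its expected position (Bansal et al., 2015).

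Metrical task systems allow any metric and any hitting costs. On $N$ points the randomized ratio is $O(\log^2N)$ (Bubeck et al., 2019a). Applied to a discretization of $\mathbb R^d$, this bound grows with the resolution, so it does not answer our question.

The work closest to our method is Bubeck et al. (2019b), from which we take the ideas of inducting on dimension and adapting the scale. We also use the nearly lossless combination of online algorithms due to Blum and Burch (2000), with the sampling rule of Geulen et al. (2010). Our deterministic algorithm uses centroids, as do Argue et al. (2019). The new ingredients are the sheet comparators and an induction that loses almost nothing per dimension. Table 1 compares the results.

**Table 1: Competitive ratio for general convex hitting costs.**

| Switching cost | Algorithms | Lower bound | Upper bound | Reference |
|---|---|---|---|---|
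| Any norm | All | $\Omega(d)$ | $d+1$ | Christianson (2026); Sellke (2020) |
| $\lVert x\rVert_2^p$, $0<p<1$ | Randomized | $\Omega(d^{1-p/2}+1/p)$ | $O(d^3\log^2(2d)/p^3)$ | Section 3 |
| $\lVert x\rVert_2^p$, $0<p<1$ | Deterministic | $2^{(1-p)(d-1)}$ | $(2d/p)^{O(d)}$ | Section 4 |
| General $m$ | Randomized | $\max(A,I/6)$ | $O(AI^3d^4\log^2(2d))$ | Section 3 |

## 3 Randomized Competitive Ratio

The following assumptions hold throughout.

**Assumption 1.** The function $m:\mathbb R^d\to[0,\infty)$ vanishes exactly at $0$, and $m(\lambda x)\le m(x)$ whenever $|\lambda|\le1$.

**Assumption 2.** Each $f_t:\mathbb R^d\to[0,\infty]$ is convex, lower semicontinuous, and finite somewhere.

The value $\infty$ lets the hitting costs encode closed convex decision sets.

### 3.1 Two Obstructions

**Definition 1.** The *triangle constant* and the *scale constant* of $m$ are

$$
A=\sup\frac{m(v_1+\dots+v_j)}{m(v_1)+\dots+m(v_j)},\qquad
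I=\sup_{x\ne0}\frac{\sum_{j\ge0}m(2^{-j}x)}{m(x)},
$$

where the first supremum is over all finite families of nonzero vectors.

**Theorem 1.** *Every randomized algorithm has competitive ratio at least $\max(A,I/6)$.*

**Remark:** The theorem rules out $\|x\|^p$ for $p>1$, where $A=\infty$. It also rules out $\log(1+\|x\|)$, $\min(1,\|x\|)$ and a fixed cost per switch, where $I=\infty$. For $\|x\|^p$ with $0<p\le1$, we have $A=1$ and $I=1/(1-2^{-p})=\Theta(1/p)$.

Dependence on $d$ is unavoidable too. Following Friedman and Linial (1993), let round $t\le d$ fix the $t$-th coordinate to a random sign. Under $\|x\|_2^p$, the learner pays at least $d/2$ in expectation and the comparator pays $d^{p/2}$.

### 3.2 Chasing Sheets

We will reduce SOL to chasing nonempty closed convex sets $K_1,K_2,\dots$, called requests, under a cost of the following kind.

**Definition 2.** For an integer $n\ge1$, a function $\rho:\mathbb R^d\to[0,\infty)$ is *$n$-regular* if it is even and subadditive, vanishes exactly at $0$, has convex sublevel sets $B_s=\{x:\rho(x)\le s\}$, and satisfies $\rho(2^{-n}x)\le\rho(x)/2$.

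For such a function,

$$
B_s+B_{s'}\subseteq B_{s+s'},\qquad B_{2s}\subseteq2^nB_s,\qquad \rho(\lambda x)\le\rho(x)\ \text{ for }|\lambda|\le1. \tag{1}
$$

For $s>0$, the symmetric convex set $B_s$ contains a small multiple of each basis vector. So $\rho$ is continuous at $0$, and by subadditivity it is continuous everywhere. Its minimum on the unit sphere is positive, so the scaling inequality makes $B_s$ bounded. Thus each $B_s$ is a symmetric convex body, whose shape may change with $s$.

**Definition 3.** A *$k$-sheet* on rounds $[t_0,t_1]$ is a sequence $S$ of affine maps $S_t(y)=q_t+M_ty$ from $\mathbb R^k$ to $\mathbb R^d$ such that $S_t(y)\in K_t$ whenever $\|y\|_\infty\le1$. Its *centers* are the points $q_t$, its *flats* are the sets $F_t(S)=S_t(\mathbb R^k)$, and its *length* is

$$
\ell(S)=\sum_{t=t_0+1}^{t_1}\ \max_{\|y\|_\infty\le1}\rho\big(S_t(y)-S_{t-1}(y)\big).
$$

It is *$w$-wide* if $\rho(M_ty)\ge w$ for all $t$ and all $y$ with $\|y\|_\infty\ge1$.

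A $0$-sheet is an ordinary feasible path, and it is $w$-wide for every $w$. Fix the constants

$$
\theta=2^{-9},\qquad R_0=2^{12},\qquad R_1=6R_0,\qquad W=64R_0 .
$$

**Definition 4.** The input of problem $\mathsf P(k,j)$ is a point $c$ and a radius $r>0$. A $k$-sheet on all rounds so far is *admissible* if it is $4^{-j}Wr$-wide, its first center lies in $c+B_r$, and its length is at most $r$.

An online algorithm *solves $\mathsf P(k,j)$ with parameters $(C,D,R)$* if, whenever an admissible sheet $S$ exists, its outputs satisfy $x_t\in K_t\cap(c+B_{Rr})$ and

$$
\mathbb E\sum_{t\ge2}\rho(x_t-x_{t-1})\le C\ell(S)+Dr .
$$

The algorithm halts once no admissible sheet exists.

Increasing $k$ strengthens the promise, and increasing $j$ weakens it. The goal is to reach $k=0$.

### 3.3 The Algorithm

We alternate two procedures. Every unspecified choice is a fixed function of the requests seen so far.

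**Meta-algorithm.** The first procedure handles narrower sheets by running experts on smaller balls. By (1) and the usual volume argument, at most $N=2^{5nd}$ points $c_i\in c+B_{2r}$ suffice for the sets $c_i+B_{r/4}$ to cover $c+B_{2r}$.

> **Algorithm 1: Meta-algorithm for $\mathsf P(k,j+1)$**
>
> **Input:** $(c,r)$, a parameter $\varepsilon\in(0,1]$, and a subroutine for $\mathsf P(k,j)$. Set $\beta=\varepsilon/(2R_1r)$.
>
> 1. At the start of an epoch, launch one copy of the subroutine on each input $(c_i,r/4)$. These copies are the experts.
> 2. Send $K_t$ to the experts. If all have now halted, start a new epoch whose first request is $K_t$.
> 3. Let $g_t(i)$ be the movement cost of expert $i$ in round $t$. It is $\infty$ if the expert has halted, and otherwise it is $0$ in the first round of the epoch. Set $w_t(i)=\exp(-\beta\sum_\tau g_\tau(i))$, summing over the epoch so far.
> 4. In the first round of the epoch, draw $i_t$ proportionally to $w_t$. In later rounds, keep $i_t=i_{t-1}$ with probability $e^{-\beta g_t(i_{t-1})}$, and otherwise draw $i_t$ proportionally to $w_t$.
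> 5. Output the point of expert $i_t$.

**Zooming algorithm.** The second procedure lowers $k$ by one. It works in phases, each with a first round $t_0$, a point $z$ and a scale $s$.

In round $t$, a *candidate* is a $Wr$-wide $k$-sheet on $[t_0,t]$ with all centers in $c+B_{2r}$. Write $\operatorname{dist}(z,F)=\min_{x\in F}\rho(z-x)$. A candidate $S$ is *near* if $\operatorname{dist}(z,F_{t_0}(S))\le s$, and *cheap* if $\ell(S)\le4\theta s$. Let $\alpha(t)$ be the infimum of the lengths of near candidates, with $\alpha(t)=\infty$ if there are none.

> **Algorithm 2: Zooming algorithm for $\mathsf P(k,0)$**
>
> **Input:** $(c,r)$ and a subroutine for $\mathsf P(k+1,J)$. The first phase has $(t_0,z,s)=(1,c,2r)$. Process each request $K_t$ as follows.
>
> 1. *Zoom out.* If $\alpha(t)\ge\theta s$, start the phase $(t,z,4s)$ and process $K_t$ again.
> 2. *Zoom in.* Otherwise, suppose that $t>t_0$ and some $z'\in z+B_s$ satisfies $\operatorname{dist}(z',F_{t_0}(S))\le s/8$ for every cheap candidate $S$. Then start the phase $(t,z',s/2)$ and process $K_t$ again.
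> 3. *Serve.* Otherwise, if $t=t_0$, output a point of $K_t\cap(z+B_s)$. If $t>t_0$, send $K_t$ to this phase's copy of the subroutine, which has input $(z,2s)$, and output its answer.

The full algorithm starts from the trivial solution of $\mathsf P(d,0)$. It alternates $J$ layers of Algorithm 1 with one layer of Algorithm 2 until it solves $\mathsf P(0,J)$. The parameters are set in Section 5.2.

**Theorem 2.** *If $A$ and $I$ are finite, there is a randomized algorithm with competitive ratio*

$$
O\big(AI^3d^4\log^2(2d)\big).
$$

*If, in addition, $m$ is subadditive and has convex sublevel sets, the ratio is $O(I^3d^3\log^2(2d))$. The hidden constants are absolute.*

**Remark:** Theorems 1 and 2 characterize the switching costs that admit a competitive algorithm. No growth condition, gradient bound or bounded domain is needed. The second bound covers $m(x)=\varphi(\|x\|)$ for every norm and every increasing concave $\varphi$ with $I<\infty$. The proof also covers the nonconvex hitting costs $f_t^\gamma$, for a fixed $\gamma\in(0,1)$, with $I$ replaced by $\max(I,1/\gamma)$.

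## 4 Deterministic Competitive Ratio

Only Algorithm 1 uses randomness. Replacing it with a centroid rule gives the following bound.

**Theorem 3.** *If $A$ and $I$ are finite, there is a deterministic algorithm with competitive ratio $A(2Id)^{O(d)}$.*

So randomization does not change which switching costs can be handled. It does change the ratio exponentially.

**Theorem 4.** *Let $m(x)=\|x\|_2^p$ with $0<p<1$. Every deterministic algorithm has competitive ratio at least $2^{(1-p)(d-1)}$.*

**Remark:** For fixed $p$, the exponents in Theorems 3 and 4 agree up to a factor of $O(\log(2d))$.

Theorem 4 also bounds the randomness required. Averaging the $2^b$ trajectories of an algorithm that uses $b$ random bits multiplies its expected cost by at most $2^{b(1-p)}$. A polynomial ratio therefore requires $b\ge d-O(\log(2d)/(1-p))$.

## 5 Analysis

This section proves the four theorems. The supporting lemmas are proved in the appendices. In the lower bounds, $x_0=0$, and a request stands for its convex indicator function.

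### 5.1 Proof of Theorem 1

Suppose an algorithm is $\Gamma$-competitive. Given $v_1,\dots,v_j$, request $\mathbb R^d$ for $j-1$ rounds and then the point $v_1+\dots+v_j$. Before the last request the offline cost is zero, so the algorithm stays at $0$ almost surely. It then pays $m(\sum_iv_i)$, while the comparator can pay $\sum_im(v_i)$. Hence $\Gamma\ge A\ge1$.

Next, let $K_0$ be the segment $[0,x]$. Let $K_j$ be the first or the last quarter of $K_{j-1}$, chosen by a fair coin. From any point of $K_{j-1}$, reaching one of the two options requires a move $\lambda x$ with $|\lambda|\ge4^{-j}$. The comparator can move once to a point of the last request, at cost at most $m(x)$. Therefore $\frac12\sum_{j\ge1}m(4^{-j}x)\le\Gamma m(x)$, and

$$
\sum_{j\ge0}m(2^{-j}x)\le2m(x)+2\sum_{j\ge1}m(4^{-j}x)\le6\Gamma m(x).\qquad\blacksquare
$$

### 5.2 Proof of Theorem 2

The first lemma reduces SOL to the problems of Definition 4.

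**Lemma 1.** *Let $n=\lceil2I\rceil$. Suppose that $\mathsf P(0,j)$ can be solved with parameters $(C,D,3)$ for every $n$-regular cost on $\mathbb R^{d+1}$. Then SOL has a $16A(d+1)(C+D+6)$-competitive algorithm. The factor $A(d+1)$ can be dropped if $m$ is subadditive with convex sublevel sets. The reduction is deterministic.*

Now fix an $n$-regular cost on $\mathbb R^d$. The next two lemmas give the guarantees of the two procedures.

**Lemma 2.** *Let $E=18R_1nd/\varepsilon$. If the subroutine solves $\mathsf P(k,j)$ with parameters $(C,D,R)$ and $R\le R_1$, then Algorithm 1 solves $\mathsf P(k,j+1)$ with parameters*

$$
C'=(1+\varepsilon)C+4D',\qquad D'=D/2+E,\qquad R'=2+R/4 .
$$

**Lemma 3.** *Let $k<d$, let $h\ge0$ be an integer, and let $J=nh+15$. If the subroutine solves $\mathsf P(k+1,J)$ with parameters $(C,D,3)$, then Algorithm 2 solves $\mathsf P(k,0)$ with parameters*

$$
(C+3584G,\ 4G,\ R_1),\qquad\text{where } G=2^{-h}C+2D+15 .
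$$

The base case is $\mathsf P(d,0)$. For an admissible sheet, wideness makes $M_t$ invertible, so $c=S_t(y)$ for some $y$. Since $\rho(M_ty)=\rho(c-q_t)\le2r<Wr$, we have $\|y\|_\infty<1$, and hence $c\in K_t$. Staying at $c$ solves the problem with parameters $(0,0,0)$.

Set

$$
h=\lceil\log_2(10^5(d+1))\rceil,\qquad J=nh+15,\qquad\varepsilon=\frac1{(d+1)J}.
$$

Applying Lemma 2 a total of $J$ times turns parameters $(C,D,R_1)$ into parameters at most

$$
\big(e^{1/(d+1)}(C+4D+8JE),\quad 2^{-J}D+2E,\quad 3\big).
$$

Put $C_{d+1}=D_{d+1}=0$ and $G_k=2^{-h}C_{k+1}+2D_{k+1}+15$. By the base case and Lemma 3, for $k=d,\dots,0$ we can solve $\mathsf P(k,J)$ with parameters $(C_k,D_k,3)$, where

$$
C_k\le e^{1/(d+1)}\big(C_{k+1}+3600G_k+8JE\big),\qquad D_k\le2^{2-J}G_k+2E. \tag{2}
$$

We claim that

$$
C_k\le36008\,(d+1-k)\,e^{(d+1-k)/(d+1)}JE,\qquad D_k\le4JE .
$$

If the claim holds for $k+1$, then $C_{k+1}\le10^5(d+1)JE$, so $2^{-h}C_{k+1}\le JE$. It follows that $G_k\le10JE$, and (2) gives the claim for $k$.

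Since $E=O(nd^2J)$ and $J=O(n\log(2d))$, we obtain $C_0+D_0=O(dJE)=O(n^3d^3\log^2(2d))$. Apply this bound in dimension $d+1$ and use Lemma 1. $\blacksquare$

### 5.3 Proof of Theorem 3

We replace Lemma 2 with the following.

**Lemma 4.** *If a deterministic algorithm solves $\mathsf P(k,0)$ with parameters $(C,D,R_1)$, then a deterministic algorithm solves $\mathsf P(k,15)$ with parameters $(0,D',3)$, where $D'=O(nd^3\log(2d))\,(C+D+1)$.*

Start from $\mathsf P(d,0)$, and alternate Lemma 4 with Lemma 3 for $h=0$. Each pair of steps multiplies $C+D+1$ by $O(nd^3\log(2d))$. So $\mathsf P(0,15)$ is solved with $C+D=(2nd)^{O(d)}$, and Lemma 1 finishes the proof. $\blacksquare$

### 5.4 Proof of Theorem 4

An *$(X,Y)$-adversary* in $\mathbb R^k$ adaptively issues a bounded number of nonempty compact convex subsets of $[-1,1]^k$, beginning with $\{0\}$. It guarantees two things for every sequence of feasible responses:

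- The moves between consecutive responses cost at least $X$ in total.
- Some walk from $0$ back to $0$ serves all requests at cost at most $Y$.

In $\mathbb R$, the requests $\{0\},\{1\},\{0\}$ form a $(2,2)$-adversary. We show that one more dimension multiplies $X/Y$ by a factor arbitrarily close to $2^{1-p}$. This suffices, because against a deterministic algorithm the adaptive requests can be computed in advance.

Take an $(X,Y)$-adversary in $\mathbb R^k$. Choose $\eta\in(0,1)$ and then $\epsilon\in(0,1/2]$ with $\epsilon^pX\le\eta^p$. For $K\subseteq[-1,1]^k$ and $\omega\in\{-1,1\}$, define the convex set

$$
K^\omega=\big\{(\epsilon(1-\omega z)v,\ z):v\in K,\ |z|\le1\big\}\subseteq[-1,1]^{k+1}.
$$

It is a cone with apex $(0,\omega)$.

The new adversary plays $N$ episodes. Each begins with the request $\{0\}\times[-1,1]$, which equals $\{0\}^\omega$ for both signs. After seeing the response $(0,z)$, the adversary picks $\omega$ with $\omega z\le0$. It then simulates the old adversary, issuing $K^\omega$ in place of each request $K$. A response $(w,z)$ is reported to the old adversary as

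$$
v=\frac{w}{\epsilon(1-\omega z)}\in K .
$$

If a response has $\omega z>\eta$, the episode ends immediately instead. One initial request $\{0\}$ precedes all episodes.

*The learner's cost.* An episode that ends early costs at least $\eta^p\ge\epsilon^pX$, by subadditivity. In any other episode, consecutive responses satisfy

$$
w-w'=\epsilon(1-\omega z)(v-v')-\epsilon\omega(z-z')v',
$$

and therefore

$$
\epsilon(1-\eta)\|v-v'\|_2\le(1+\epsilon\sqrt k)\,\|(w,z)-(w',z')\|_2 .
$$

In both cases the episode costs at least $X'/N$, where

$$
X'=N\left(\frac{\epsilon(1-\eta)}{1+\epsilon\sqrt k}\right)^pX .
$$

*The offline cost.* Let $\omega^*$ be a sign used in at least half of the episodes. Move to $(0,\omega^*)$ and stay there during those episodes. In each remaining episode, follow $(2\epsilon u,\omega^*)$, where $u$ is the closed walk guaranteed by the old adversary. For an episode that ended early, complete the simulation arbitrarily and shortcut the resulting walk. Finally, return to $0$. The total cost is at most

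$$
Y'=2+\frac N2(2\epsilon)^pY .
$$

Letting $N\to\infty$, then $\epsilon\to0$, and then $\eta\to0$ gives $X'/Y'\to2^{1-p}X/Y$. $\blacksquare$

## 6 Conclusion and Future Work

Under Assumption 1, all convex hitting costs can be chased competitively exactly when the triangle constant and the scale constant are finite. The randomized ratio is then polynomial in the dimension. For every fixed power $p\in(0,1)$ of the Euclidean distance, the deterministic ratio is at least exponential in the dimension.

Several questions remain.

1. Our polynomial bounds do not match. For $\|x\|_2^p$, the exponent of $d$ in the randomized ratio lies between $1-p/2$ and $3$.
2. It would be interesting to know whether the deterministic ratio is $2^{(1-p)d+o(d)}$.
3. Our algorithms use exponentially many experts and solve nonconvex offline problems. We make no claim about computational efficiency.
4. Asymmetric and position-dependent switching costs are not covered.

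## Appendix A. Proof of Lemma 1

**Making the cost regular.** By Assumption 1,

$$
(n+1)\,m(2^{-n}x)\le\sum_{j=0}^nm(2^{-j}x)\le I\,m(x),
$$

so $m(2^{-n}x)\le m(x)/2$. Taking infima over finite families, define

$$
m_1(x)=\inf\Big\{\sum_im(v_i):\sum_iv_i=x\Big\},\qquad
\rho(x)=\inf\Big\{\max_im_1(v_i):x\in\operatorname{conv}\{v_i\}\Big\}.
$$

Both functions inherit evenness, monotonicity along rays and the scaling inequality. The function $m_1$ is subadditive, and $m/A\le m_1\le m$. The function $\rho$ has convex sublevel sets. It is subadditive because $\operatorname{conv}U+\operatorname{conv}V=\operatorname{conv}(U+V)$.

By Carathéodory's theorem, a point of $\operatorname{conv}\{v_i\}$ is a sum of at most $d+1$ terms $\lambda_iv_i$ with $\lambda_i\in[0,1]$. Hence $m_1\le(d+1)\rho$. So $\rho$ is $n$-regular and

$$
\rho\le m\le A(d+1)\rho .
$$

If $m$ is subadditive with convex sublevel sets, then $\rho=m$.

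**From functions to sets.** We use the standard epigraph reduction (Bubeck et al., 2019b). The cost $\bar\rho(x,v)=\max(\rho(x),|v|)$ is $n$-regular on $\mathbb R^{d+1}$. Start at $(x_0,0)$. In round $t$, request the epigraph of $f_t$ and then $\mathbb R^d\times\{0\}$. If the first response is $(x_t,v_t)$, play $x_t$.

Each of $\sum_tf_t(x_t)$ and $\sum_t\rho(x_t-x_{t-1})$ is at most the chasing cost. A comparator can visit $(u_t,f_t(u_t))$ and then $(u_t,0)$, at cost at most $\rho(u_t-u_{t-1})+2f_t(u_t)$. So this step loses a factor of $4$. For hitting costs $f_t^\gamma$, use $|v|^\gamma$ in place of $|v|$ and $\max(n,\lceil1/\gamma\rceil)$ in place of $n$.

**Removing the radius.** Let $\mathrm{OPT}_t$ be the offline chasing cost of the first $t$ requests. While it is zero, the starting point lies in every request, and we stay there. Afterwards, let $r_t$ be the smallest integer power of $2$ exceeding $\mathrm{OPT}_t$. Whenever $r_t$ takes a new value $r$, restart the algorithm for $\mathsf P(0,j)$ with the starting point as center and $r$ as radius.

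An admissible $0$-sheet exists throughout this stage. The stage costs at most $(C+D+6)r$, including travel from and back to the starting point. The radii sum to at most four times the final offline cost. Multiplying the three factors proves the lemma. $\blacksquare$

## Appendix B. Proof of Lemma 2

Let $S$ be admissible for $\mathsf P(k,j+1)$. All its centers lie in $c+B_{2r}$, and its width is the one that the experts require. Consequently, any restriction of $S$ that starts with an epoch and has length at most $r/4$ is admissible for some expert. This has three consequences.

1. Some expert survives the first request of each epoch.
2. Between the first rounds of consecutive epochs, $S$ has length greater than $r/4$. So there are at most $1+4\ell(S)/r$ epochs.
3. Let $\ell_e$ be the length of $S$ within epoch $e$. Some expert has an admissible sheet of length at most $\ell_e$ for the whole epoch. If $\ell_e\le r/4$, use the restriction of $S$. Otherwise, use any surviving expert.

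The epochs and this expert depend only on the requests. The expert's cost $L$ satisfies $\mathbb EL\le C\ell_e+Dr/4$.

All outputs lie in $c+B_{R'r}$, so any two are within $\rho$-distance $\Delta=2R_1r$. Condition on the experts' random choices, and let $Z_t=\sum_iw_t(i)$. By induction, $i_t$ has distribution $w_t/Z_t$, because

$$
\frac{w_t(i)}{Z_{t-1}}+\Big(1-\frac{Z_t}{Z_{t-1}}\Big)\frac{w_t(i)}{Z_t}=\frac{w_t(i)}{Z_t}.
$$

Within an epoch, the probability of a new draw is $1-Z_t/Z_{t-1}\le\ln(Z_{t-1}/Z_t)$. Jensen's inequality gives

$$
\mathbb E\,g_t(i_t)\le\frac1\beta\ln\mathbb E\,e^{\beta g_t(i_t)}\le\frac1\beta\ln\frac{Z_{t-1}}{Z_t}.
$$

The learner's move costs at most $g_t(i_t)$, plus $\Delta$ if there is a new draw. Since $Z_t$ starts at most $N$ and ends at least $e^{-\beta L}$, the expected cost within the epoch is at most

$$
\Big(\frac1\beta+\Delta\Big)(\ln N+\beta L)=(1+\varepsilon)\Big(L+\frac{\Delta\ln N}\varepsilon\Big).
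$$

Take expectations, add $\Delta$ for the move between epochs, and use $\ln N\le4nd$. Each epoch then costs at most $(1+\varepsilon)C\ell_e+(D/2+E)r$. Summing over the epochs proves the lemma. $\blacksquare$

## Appendix C. Proof of Lemma 3

Candidates are $64R_0r$-wide, so subadditivity gives

$$
\rho(M_ty)<4R_0r\quad\Longrightarrow\quad\|y\|_\infty<1/16. \tag{3}
$$

Suppose $z\in c+B_{R_0r}$, and let $S_t(y)$ be a point of $F_t(S)$ nearest to $z$. Then $\rho(M_ty)\le2\rho(z-q_t)<4R_0r$, so $\|y\|_\infty<1/16$. In particular, this point lies in $K_t$. Keeping the same $y$ in later rounds gives

$$
\operatorname{dist}(z,F_{t'}(S))\le\operatorname{dist}(z,F_t(S))+\ell(S|_{[t,t']}). \tag{4}
$$

We need two further lemmas. Let $z_i$ and $s_i$ be the point and scale of phase $i$. If the phase ends by zooming out, put $a_i=\theta s_i$. Otherwise, let $a_i$ be the value of $\alpha$ at the last round that the phase serves.

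**Lemma 5.** *If $S$ is admissible for $\mathsf P(k,0)$, then $\rho(z_i-c)+s_i\le R_0r$ for every $i$, and*

$$
\sum_ia_i\le\ell(S),\qquad\sum_is_i\le4r+3584\,\ell(S).
$$

**Lemma 6.** *Suppose that $\rho(z-c)+s\le R_0r$ and that Algorithm 2 reaches Step 3 in a round $t>t_0$. For every near candidate $S$ with $\ell(S)<\theta s$, there is a $(k+1)$-sheet $S'$ on $[t_0,t]$ that is $2^{-nh-10}s$-wide, has all centers in $z+B_{2s}$, and satisfies*

$$
\ell(S')\le\ell(S)+2^{-h}\cdot4\theta s .
$$

Each request is processed finitely many times. Indeed, after the first restart only zooming out is possible, and Lemma 5 bounds the scales. The first output of a phase exists by the observation after (3).

Since $2^{-nh-10}s\ge4^{-J}W\cdot2s$, the sheet $S'$ restricted to $[t_0+1,t]$ is admissible for the subroutine. The phases depend only on the requests, so the subroutine's guarantee applies. Take the infimum over near candidates at the last round served in phase $i$. The subroutine's expected cost in that phase is then at most

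$$
C(a_i+2^{-h}s_i)+2Ds_i .
$$

Four other moves are charged to phase $i$:

- from $z_i$ to the first output, at most $s_i$;
- from there to the subroutine's first output, at most $7s_i$;
- from the last output back to $z_i$, at most $6s_i$;
- from $z_i$ to $z_{i+1}$, at most $s_i$.

By Lemma 5, the total expected cost is at most

$$
C\sum_ia_i+G\sum_is_i\le(C+3584G)\,\ell(S)+4Gr .
$$

Every output is within $\rho(z_i-c)+6s_i\le R_1r$ of $c$. $\blacksquare$

## Appendix D. Proof of Lemma 5

Every restriction of $S$ is a candidate. Let $t_i$ be the first round of phase $i$, and let $\ell_i$ be the length of $S$ on $[t_i,t_{i+1}]$. For the last phase, use the interval ending at the final round. Then $\sum_i\ell_i\le\ell(S)$.

Define the potential

$$
\Psi_i=\big(\operatorname{dist}(z_i,F_{t_i}(S))-s_i/2\big)_+,
$$

and set it to $0$ after the last phase. We have $\Psi_1=0$. If $S$ is not near in phase $i$, then $\Psi_i>s_i/2$.

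Assuming $\rho(z_i-c)+s_i\le R_0r$, we show that

$$
a_i+2\theta(\Psi_{i+1}-\Psi_i)\le\ell_i. \tag{5}
$$

Write $s=s_i$. In each case below, we use (4) and $a_i\le\theta s$.

*Case 1: the phase zooms out and $S$ is near.* Then $\ell_i\ge\theta s$ and $\Psi_{i+1}\le(\ell_i-s)_+\le\ell_i-\theta s$, which gives (5).

*Case 2: the phase zooms out and $S$ is not near.* Then

$$
\Psi_{i+1}\le(\Psi_i+\ell_i-3s/2)_+\le\Psi_i+\ell_i-s/2,
$$

so the left side of (5) is at most $2\theta\ell_i$.

*Case 3: the phase is the last one, or it zooms in and $\ell_i\le4\theta s$.* Then $\Psi_{i+1}=0$. For zooming in, this holds because $S$ is cheap, so its new distance is at most $s/8+4\theta s\le s/4$. If $S$ is near, then $a_i\le\ell_i$. Otherwise $a_i\le\theta s\le2\theta\Psi_i$. Either way, (5) holds.

*Case 4: the phase zooms in and $\ell_i>4\theta s$.* The point $z$ moves by at most $s$, so $\Psi_{i+1}\le\Psi_i+5s/4+\ell_i$. The left side of (5) is at most $\frac72\theta s+2\theta\ell_i\le(\frac78+2\theta)\ell_i\le\ell_i$.

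Now suppose that $\rho(z_i-c)+s_i\le R_0r$ for all $i\le j$, which is true for $j=1$. Summing (5) gives $\sum_{i\le j}a_i\le\ell(S)$. In particular, the scales of those phases that zoom out sum to at most $\ell(S)/\theta$.

If phase $j+1$ exists, then since each new scale is $s_i/2$ or $4s_i$,

$$
\sum_{i\le j+1}s_i\le2r+\frac12\sum_{i\le j}s_i+\frac72\cdot\frac{\ell(S)}\theta .
$$

Hence $\sum_{i\le j+1}s_i\le4r+3584\,\ell(S)\le R_0r$. Because $\rho(z_{j+1}-c)\le\sum_{i\le j}s_i$, the hypothesis extends to $j+1$. Induction proves all the assertions. $\blacksquare$

## Appendix E. Proof of Lemma 6

Put $\sigma=s/32=16\theta s$, and let $\|\cdot\|_\sigma$ be the norm with unit ball $B_\sigma$. By (1), $B_{\sigma/j}\subseteq B_\sigma/j$ for every positive integer $j$. The index $\tau$ ranges over $[t_0,t]$.

Write $S_\tau(y)=q_\tau+M_\tau y$ and $F=F_{t_0}(S)$. Since $S$ is near, there is a point $a=S_{t_0}(y_a)\in z+B_s$ with $\|y_a\|_\infty<1/16$. Step 2 did not apply with $z'=a$. So some cheap candidate $\tilde S_\tau(y)=\tilde q_\tau+\tilde M_\tau y$ satisfies

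$$
\operatorname{dist}(a,F_{t_0}(\tilde S))>4\sigma. \tag{6}
$$

**Step 1: a feasible path that starts away from $F$.** We claim that some $\tilde y$ satisfies

$$
\rho(\tilde M_{t_0}\tilde y)\le2R_0r,\qquad\operatorname{dist}(\tilde S_{t_0}(\tilde y),F)>\sigma. \tag{7}
$$

For $k=0$, this follows from (6).

For $k\ge1$, we use Borsuk's theorem (Deimling, 1985, Theorem 4.1). Let $\Omega\subset\mathbb R^k$ be bounded, open and symmetric, with $0\in\Omega$. If $g:\overline\Omega\to\mathbb R^k$ is continuous, odd and nonzero on $\partial\Omega$, then its degree at $0$ is odd. In particular, $g$ attains every value that is joined to $0$ by a segment avoiding $g(\partial\Omega)$.

Suppose (7) fails for every $\tilde y$. Let $\Omega=\{y:\rho(\tilde M_{t_0}y)<2R_0r\}$, which is bounded by (3). Let $V$ be the $k$-dimensional subspace parallel to $F$. There is a point $a'\in F$ with $\rho(a'-\tilde q_{t_0})\le\sigma$, and $\operatorname{dist}(\tilde M_{t_0}y,V)\le2\sigma$ for all $y\in\overline\Omega$.

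The set $\{\rho<3\sigma\}$ is open and convex. A partition of unity therefore gives a continuous $g:\overline\Omega\to V$ with

$$
\rho\big(g(y)-\tilde M_{t_0}y\big)<3\sigma .
$$

Replacing $g(y)$ by $(g(y)-g(-y))/2$ makes $g$ odd and preserves this bound.

On $\partial\Omega$ we have $\rho(g(y))>2R_0r-3\sigma$. On the other hand, $a-a'\in V$ and

$$
\rho(a-a')\le R_0r+2r+\sigma\le2R_0r-3\sigma .
$$

Borsuk's theorem gives a $y$ with $g(y)=a-a'$. Then $\rho(a-\tilde S_{t_0}(y))<4\sigma$, which contradicts (6). This proves (7).

Let $b_\tau=\tilde S_\tau(\tilde y)$. By (3), $b_\tau\in K_\tau$, and this path has length at most $4\theta s=\sigma/4$. Moreover,

$$
\rho(b_\tau-q_\tau)\le\sigma/4+2R_0r+4r\le3R_0r .
$$

**Step 2: the path stays away from the moving flat.** Let

$$
\lambda=\min_y\|b_{t_0}-S_{t_0}(y)\|_\sigma,
$$

and let $y'$ attain the minimum. By (7), $\lambda>1$.

First we observe that

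$$
\|b_\tau-S_\tau(y)\|_\sigma\le\lambda\quad\Longrightarrow\quad\|y\|_\infty<\lambda/16. \tag{8}
$$

Indeed, $M_\tau y/\lambda=(b_\tau-q_\tau)/\lambda-(b_\tau-S_\tau(y))/\lambda$ has cost at most $3R_0r+\sigma<4R_0r$, so (3) applies.

Next we claim that

$$
\|b_\tau-S_\tau(y)\|_\sigma\ge\lambda/2\qquad\text{for all }\tau\text{ and }y. \tag{9}
$$

Suppose not. Then $\|y\|_\infty<\lambda$ by (8). The affine map $H=S_\tau-S_{t_0}$ sends $[-1,1]^k$ into $B_{\theta s}\subseteq B_\sigma/16$, and

$$
H(y)=H(0)+\frac\lambda2\big(H(y/\lambda)-H(-y/\lambda)\big).
$$

So $\|H(y)\|_\sigma\le(1+\lambda)/16\le\lambda/8$. We also have $\|b_\tau-b_{t_0}\|_\sigma\le1/4$. Together these give $\|b_{t_0}-S_{t_0}(y)\|_\sigma<\lambda/2+\lambda/8+1/4<\lambda$, a contradiction.

**Step 3: the new sheet.** Put $\nu=2^{-nh-3}$. For $y\in\mathbb R^k$ and $\zeta\in\mathbb R$, define

$$
e_\tau=\frac\nu\lambda\big(b_\tau-S_\tau(y')\big),\qquad S'_\tau(y,\zeta)=S_\tau(y_a+y/2)+(1+\zeta)e_\tau .
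$$

*Feasibility.* For $(y,\zeta)\in[-1,1]^{k+1}$, let $\omega=(1+\zeta)\nu/\lambda$. Then $0\le\omega\le2\nu\le1/4$, and

$$
S'_\tau(y,\zeta)=(1-\omega)S_\tau(\hat y)+\omega b_\tau,\qquad\hat y=\frac{y_a+y/2-\omega y'}{1-\omega}. \tag{10}
$$

By (8), $\|\hat y\|_\infty\le\frac43\big(\frac1{16}+\frac12+\frac1{64}\big)<1$. Convexity of $K_\tau$ gives $S'_\tau(y,\zeta)\in K_\tau$.

*Length.* In (10), neither $\omega$ nor $\hat y$ depends on $\tau$. Since $\omega\le2^{-nh}$, regularity gives $\rho(\omega v)\le2^{-h}\rho(v)$ for every $v$. Hence

$$
\ell(S')\le\ell(S)+2^{-h}\cdot4\theta s\le\sigma/2 .
$$

*Centers.* The first center is $a+e_{t_0}$, and $\rho(e_{t_0})\le\sigma$. So every center is within $s+\sigma+\sigma/2\le2s$ of $z$. Since $e_\tau=S'_\tau(0,0)-S'_\tau(0,-1)$, we also get $\rho(e_\tau)\le\sigma+2\ell(S')\le2\sigma$.

*Width.* The linear part of $S'_\tau$ sends $(y,\zeta)$ to $x=M_\tau y/2+\zeta e_\tau$. Suppose that $\rho(x)<\nu\sigma/4=2^{-nh-10}s$. As $4/\nu$ is an integer, $\|x\|_\sigma\le\nu/4$.

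By (9), the vector $e_\tau$ has $\|\cdot\|_\sigma$-distance at least $\nu/2$ from the range of $M_\tau$. Therefore $|\zeta|\le1/2$. It follows that

$$
\rho(M_\tau y)\le2\big(\rho(x)+\rho(e_\tau)\big)\le6\sigma<4R_0r,
$$

and (3) gives $\|y\|_\infty<1$. Thus $S'$ has the required width. $\blacksquare$

## Appendix F. Proof of Lemma 4

Let $w=4^{-15}Wr$ and $r'=4^{-15}r/(d+1)$. In an epoch beginning at $t_0$, consider the $w$-wide $k$-sheets on $[t_0,t]$ with length at most $r'/(d+1)$ and first center in $c+B_{2r}$. Let $P_t$ be the set of their first centers. These sets decrease with $t$.

When $P_t$ becomes empty, start a new epoch at round $t$. An admissible sheet has length greater than $r'/(d+1)$ between the starts of consecutive epochs. So there are $O(d^2)$ epochs.

Put $Q_t=\operatorname{conv}P_t+B_{r'}$. For every $c'\in Q_t$, the requests on $[t_0,t]$ have an admissible sheet for $\mathsf P(k,0)$ with input $(c',r')$. To see this, use Carathéodory's theorem to write

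$$
c'\in\sum_{i=0}^d\lambda_iS^i_{t_0}(0)+B_{r'},
$$

where the $S^i$ are sheets as above and the $\lambda_i$ are convex weights with $\lambda_0\ge1/(d+1)$. The sheet

$$
y\mapsto\lambda_0S^0_\tau(y)+\sum_{i\ge1}\lambda_iS^i_\tau(0)
$$

is feasible and has length at most $r'$. It is $w/(d+1)=Wr'$-wide, because $\rho(v)\le(d+1)\rho(\lambda_0v)$.

At the start of an epoch, let $c'$ be the centroid of $Q_{t_0}$. Follow a copy of the given algorithm with input $(c',r')$. Whenever $c'\notin Q_t$, replace $c'$ by the centroid of $Q_t$, simulate a new copy from round $t_0$, and follow that copy from round $t$ onward. All outputs lie in $c+B_{3r}$, since $2r+r'+R_1r'\le3r$.

Grünbaum's (1960) inequality states that a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. So the volume of $Q_t$ shrinks by this factor between consecutive choices of $c'$. By (1),

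$$
\operatorname{vol}(B_{r'})\le\operatorname{vol}(Q_t)\le\operatorname{vol}(B_{3r})\le2^{nd\lceil\log_2(3r/r')\rceil}\operatorname{vol}(B_{r'}).
$$

Each epoch therefore uses $O(nd\log(2d))$ copies. Each copy costs at most $(C+D)r'+6r$, including the switch to it. Multiplying by the number of epochs proves the lemma. $\blacksquare$
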